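# Uncovering Communities under Arbitrary Hidden Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A network usually superposes several kinds of relation, and each acts as noise when we look for the communities of another. Xin, He, Bao, Selman and Hopcroft argued from modularity that such structured noise is more harmful than random noise with the same number of edges. We determine how harmful it can be, to within one unit of average degree.

Consider a block model layer with a bounded number of communities and degree $a$, inside a sparse network of total average degree $d$. If the remaining edges are random, the Kesten–Stigum condition for detection is $a^2>d$. We prove that if they form an *arbitrary* graph independent of the layer, then $a^2>d+1$ suffices: a polynomial-time algorithm returns a bounded list of vertex sets correlated with the communities. In the multi-layer stochastic block model, $a^2>d$ suffices, whatever the number and community sizes of the other layers. In general the additive term cannot be removed. For two communities and every $a>1$, we construct a hidden structure with $d<a^2$ under which detection is information-theoretically impossible.

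## 1 Introduction

The edges of a real network have many causes. People are linked through family, work and location, and the data seldom record which cause produced which edge. The communities of one relation must therefore be found among edges that have an organization of their own.

He et al. (2018) introduced hidden communities to describe this situation. Their method, HICODE, repeatedly weakens the structure already found. Bao et al. (2020) and Xin et al. (2021) studied it on unions of independent block models, called layers. Xin et al. also asked whether a hidden layer obstructs detection more than equally dense random noise, and gave evidence by comparing expected modularities. Such a comparison concerns one objective function, and leaves open what algorithms can recover.

For random noise the answer is known. Let the layer have degree $a$ and the whole network degree $d$. As Decelle et al. (2011) predicted, efficient detection is possible above the Kesten–Stigum threshold $a^2=d$ (Massoulié, 2014; Mossel et al., 2018; Bordenave et al., 2018; Abbe and Sandon, 2018). For two communities it is impossible below that threshold (Mossel et al., 2015). Finitely many layers with bounded numbers of communities form a single block model, to which this theory applies. Geometric graphs and layers with many communities fall outside it.

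Several lines of work allow other noise. Ding et al. (2021), Mohanty et al. (2024) and Hopkins et al. (2026) reach the threshold against an adaptive adversary who changes a sufficiently small fraction of the edges. Moitra et al. (2016) show that a monotone adversary, who sees the labels, can move the threshold. Makarychev et al. (2014) superpose two arbitrary graphs by a random bijection and approximate the cost of a balanced cut, with an additive error of $n\,\mathrm{polylog}\,n$. Péché and Perchet (2020) treat geometric noise at diverging degree, and leave the sparse case and other perturbations open.

In this work the noise is any graph independent of the layer. It may contain almost all the edges of the network, and the algorithm is told nothing about its form. We prove three results.

- Every hidden structure can be overcome in polynomial time when $a^2>d+1$ (Theorem 15).
- The other layers of a multi-layer block model can be overcome when $a^2>d$ (Theorem 17).
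- Some hidden structures make detection impossible although $a^2>d$ (Theorem 7).

The difficulty is that hidden structure can create polynomially many non-backtracking eigenvectors near the eigenvalue of the signal. We use them to predict held-out edges, and lower the weight of each predicted edge, in the spirit of HICODE's ReduceWeight. The layer's own edges are nearly uniform random pairs, so they keep their weight. The main step is to show that the reweighted hidden edges cannot become correlated with the labels and cancel the signal.

Some ingredients are borrowed. The signal vector is the usual Kesten–Stigum martingale, as in Bordenave et al. (2018). The list formulation follows Charikar et al. (2017). Minimizing a Euclidean norm to force correlation with a planted solution appears in Hopkins and Steurer (2017), Karmalkar et al. (2019) and Raghavendra and Yau (2020). The closest precedent for Lemma 12 is the permutation-encoding argument of Makarychev et al. (2014). Like that of Moitra et al. (2016), our lower bound acts on rare local configurations.

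Section 2 gives the model and the algorithm. Section 3 separates structured from random noise. Section 4 analyzes arbitrary hidden structure, Section 5 treats the multi-layer model, and Section 6 concludes.

## 2 Preliminary

We first define the detection problem, then describe the algorithm and the local structure of the network. "With high probability" (whp) refers to $n\to\infty$, with $q,a,d$ fixed.

### 2.1 Stochastic Block Model with Hidden Structure

**Definition 1 (Layer).** Give the $n$ vertices independent uniform labels $\sigma_v\in\{1,\dots,q\}$, where $q\ge2$. The layer $A$ of degree $a$ joins each pair with equal labels independently with probability $qa/n$.

**Definition 2 (Hidden Structure).** A hidden structure is a graph $H$ on the same vertices, either deterministic or independent of $(\sigma,A)$. We observe only $G=A\cup H$. The network has degree at most $d$ if whp $H$ has at most $(d-a+o(1))n/2$ edges. The equivalent random noise is $H=G(n,(d-a)/n)$.

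Random noise gives the usual symmetric assortative block model. Any background noise can be included in $H$.

**Definition 3 (Uncovering a Layer).** An algorithm uncovers the layer if, for some constant $\varepsilon>0$, the following holds whp. It outputs at most $1/\varepsilon$ vertex sets, and for each community $\mathcal C$ one of these sets $U$ satisfies
$$|U\cap\mathcal C|-|U|/q\ge\varepsilon n.$$

This is weak recovery with a bounded list. A list is natural because $H$ may contain independent layers with the same law as $A$.

### 2.2 The Algorithm

The algorithm uses a degree cutoff $\Delta$, a number $\eta\in(0,1)$, and a weight function $w:\mathbb N\to[0,1]$ that vanishes above $\Delta$. It also uses constants $\rho,C_0,M,\delta,\ell,g,\kappa$, chosen in Section 4.

**Prune.** Call a vertex *low* if its degree in $G$ is at most $\Delta$. Take the subgraph induced by the low vertices, and delete all its edges that lie on cycles of length at most $g$. Call the result $\Gamma$. Mark each edge independently as a *test* edge with probability $\eta$, and otherwise as a *training* edge. Let $F$ be the set of test edges of $\Gamma$. An *arc* is an oriented training edge of $\Gamma$.

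**Propagate.** With degrees measured in $G$, put
$$\mu=(1-\eta)\frac an\sum_v w(\deg v+2).$$
For a function $m$ on arcs and a function $x$ on vertices, define
$$(Tm)(v\to z)=\frac{w(\deg v)}{\mu}\sum_{u\ne z}m(u\to v),\qquad (Sm)(v)=\sum_u m(u\to v),\qquad (Jx)(u\to v)=x_u.$$

**Reweight.** Consider matrices $X\succeq0$ indexed by arcs, subject to
$$\sum_eX_{ee}^2\le C_0n,\qquad \operatorname{tr}\big((I-T)X(I-T)^\top\big)\le C_0\rho^\ell n. \tag{1}$$
Write $Y=SXS^\top$ and minimize
$$\sum_{uv\in F}\log\big(1+e^{-MY_{uv}}\big)+\frac{\Delta}{\delta n}\|X\|_F^2. \tag{2}$$

**Round.** Let $Z=(T^\ell J)^\top X\,T^\ell J$. From an orthogonal eigenbasis of $Z$, take the vectors with eigenvalue at least $\delta n/6$, scaled to norm $\sqrt n$. In each, set entries exceeding $1/\kappa$ in absolute value to zero, and round the others to multiples of $\kappa$. Output all level sets and their complements.

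Put $\varphi(t)=1/(1+e^t)$. In the gradient of (2), a test edge has weight proportional to $\varphi(MY_{uv})$. This weight is small when $X$ predicts the edge strongly.

### 2.3 Local Structure of the Network

Here and in Section 4, $H$ is a deterministic sequence of graphs, and all edges of $A$ and $H$ are marked in advance. Let $N=N_H+N_A$, where $N_H$ is the $H$-degree of a uniform vertex and $N_A$ is an independent Poisson$(a)$ variable.

Define a random marked graph $\mathcal G$ as follows. Start with a copy of $H$ with a uniform root and independent uniform labels. Attach Poisson$(a)$ many $A$-edges to each vertex. Each leads to a uniform vertex of a fresh copy of $H$. That vertex inherits the label, and the rest of its copy receives fresh labels. Continue in every new copy.

Every $A$-edge of $\mathcal G$ is a bridge. So two vertices joined by a simple path containing an $H$-edge lie in different components of $A$. Different components have independent labels.

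**Lemma 4.** Let $f(v)$ be a bounded function of the labelled, marked neighborhood of fixed radius around $v$ in the subgraph of low vertices. It may also use edge types and the $A$- and $H$-degrees of those vertices. Then, both in expectation and whp,
$$\sum_vf(v)=n\,\mathbb E_{\mathcal G}f(\mathrm{root})+o(n).$$

**Proof.** Explore from a uniform vertex, stopping at vertices that are not low. Only boundedly many vertices are visited. Up to total variation $o(1)$, each exposed list of new $A$-neighbors consists of Poisson$(a)$ uniform vertices carrying the same label.

Consider the subgraph of $H$ on vertices of $H$-degree at most $\Delta$. A new neighbor lies within bounded distance of the explored part in this subgraph with probability $O(1/n)$. Thus the exploration couples with $\mathcal G$. Explorations from two uniform roots couple with independent copies, so the sum has variance $o(n^2)$. ∎

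We make three simplifications in the analysis:

- We count $A$- and $H$-edges separately.
- We use the deterministic value $\mu=(1-\eta)a\,\mathbb E\,w(N+2)$.
- We prune only short cycles consisting of $H$-edges.

By Lemma 4, whp these change $\mu$ by $o(1)$ and affect $o(n)$ edges and degrees. In the simplified graph, all but $o(n)$ vertices have no cycle of length at most $g$ within any fixed distance.

Only Lemmas 8(a) and 13 will be applied to the original $\Gamma$, and both survive these changes up to $o(n)$ errors. The vector $m^*$ in those lemmas is bounded and changes by $o(1)$ outside $o(n)$ arcs. If $\sum X_{ee}^2=O(n)$, then any $o(n)$ arcs carry $o(n)$ of the trace of $X$. Restricting $X$ to the common arcs therefore changes the trace in (1) by $o(n)$, increases neither $\sum X_{ee}^2$ nor $\|X\|_F$, and changes $Y$ on only $o(n)$ test edges.

The same argument absorbs any modification of $o(n)$ edges of $G$. In particular, our positive results also hold for exactly equal community sizes, since that model couples with Definition 1 up to $o(n)$ labels and edges.

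**Definition 5 (Admissible Weights).** The triple $(w,\Delta,\eta)$ is admissible for $H$, with constants $\mu_0>0$, $\rho\in(0,1)$ and $\Lambda$, if $\mu\ge\mu_0$ for large $n$ and, for all fixed $k\ge0$ and $g\ge2k+2$,
$$\mathbb E\sum_e\Big(\sum_fT^k(e,f)^2\Big)^2\le\Lambda\rho^{2k}n+o(n). \tag{3}$$

Reversing walks shows that (3) also holds with rows and columns exchanged. By Lemma 4 it holds whp without the expectation. Cauchy–Schwarz then gives $\|T^k\|_F^2\le C\rho^kn$ whp.

## 3 Structured Noise versus Random Noise

We show that structured noise can be strictly worse than random noise for every algorithm. The noise consists of rare hubs that imitate the layer's own high-degree vertices. A hub costs $k$ edges but casts doubt on about $k^2$ two-step paths. Notation introduced here is local to this section and Appendix A.

Let $q=2$, write the labels as $x_v=\pm1$, and fix $a>1$. We will choose a large integer $k$ and then a small $\alpha>0$. Put
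$$d_0=a^2-3k\alpha,\qquad \lambda=a/d_0<1,\qquad \gamma=k\alpha e^{-d_0-(k+1)\alpha},\qquad \nu=(k+1)\alpha-\gamma .$$

### 3.1 Hubs Reduce the Information on a Tree

Consider a tree with *ordinary* vertices and *decoys*, whose root is ordinary.

- An ordinary vertex has Poisson$(d_0)$ ordinary children, each sharing its label with probability $(1+\lambda)/2$. It also has Poisson$(\gamma)$ decoy children. It is *flagged* independently with probability $1-e^{-\nu}$.
- A decoy is unflagged and has $k-1$ ordinary children. Its label and theirs are fresh and uniform.

At depth $t$ we observe types and labels. Above that depth we observe only the shape and the flags.

**Lemma 6.** For $k$ large and then $\alpha$ small, the posterior mean of the root label tends to zero in $L^2$ as $t\to\infty$.

**Proof.** Let $P_t$ and $D_t$ be the laws of the depth-$t$ observation below an ordinary vertex and a decoy. Let $\theta$ be the posterior mean under $P_t$, so that the law given label $x$ is $(1+x\theta)P_t$.

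The observations at the children of an ordinary vertex with label $x$ form a Poisson process of intensity $(1+x\xi)Q_t$, where
$$Q_t=d_0P_t+\gamma D_t,\qquad r=\frac{d(d_0P_t)}{dQ_t},\qquad \xi=\lambda r\theta.$$
The variable $\xi$ is symmetric under both $P_t$ and $Q_t$. Put $s_t=\int\xi^2dQ_t$. Since $(1-r)d_0P_t=r\gamma D_t$,
$$s_{t+1}=\frac{a^2}{d_0}\int\theta^2dP_{t+1}-\lambda^2\gamma\int r\theta^2dD_{t+1}. \tag{4}$$

For children with values $\xi_i$, let $L_\pm=\prod_i(1\pm\xi_i)$ and $L=(L_++L_-)/2$. Then
$$\theta=\tanh\sum_i\operatorname{artanh}\xi_i,\qquad 1-\theta^2=L_+L_-/L^2.$$
Apart from the flag, $P_{t+1}$ has density $L$ relative to the Poisson process of intensity $Q_t$. Under that process, given all $|\xi_i|$, the product $L_+L_-$ is fixed and $\mathbb EL=1$. Jensen's inequality gives
$$\int(1-\theta^2)\,dP_{t+1}=\mathbb E\frac{L_+L_-}{L}\ge\mathbb E\prod_i(1-\xi_i^2)=e^{-s_t}. \tag{5}$$

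The law $D_{t+1}$ is supported on unflagged roots with $k-1$ children. On that event,
$$\frac{\gamma\,dD_{t+1}}{d_0\,dP_{t+1}}=\frac{\alpha k!}{d_0^k}\,\frac{\prod_ir_i}{L}\le\frac{\alpha k!}{d_0^k(1-\lambda)^{k-1}}.$$
For small $\alpha$, therefore, $r\ge1/2$ at every depth $t\ge1$.

Let $t\ge1$. Under $D_{t+1}$, the sum $\Sigma=\sum_i\operatorname{artanh}\xi_i$ has $k-1$ independent symmetric terms bounded by $B=\operatorname{artanh}\lambda$. Its variance satisfies
$$V\ge(k-1)\int\xi^2dP_t\ge\frac{(k-1)s_t}{2d_0},$$
and $\mathbb E\Sigma^4\le3V^2+B^2V$. Using $\tanh^2u\ge u^2/(1+u^2)$ and Cauchy–Schwarz,
$$\int\theta^2dD_{t+1}\ge\frac{V^2}{V+\mathbb E\Sigma^4}\ge\frac V{1+B^2+3V}.$$

Substitute these bounds in (4). There is $c>0$ depending only on $a$ such that, for every $k\ge2$ and sufficiently small $\alpha$,
$$s_{t+1}\le(1+3k\alpha)(1-e^{-s_t})-ck\alpha\min(ks_t,1).$$
Take $k\ge4/c$. If $s_t\le1/k$, the right side is at most $(1-k\alpha)s_t$. If $s_t>1/k$, then $(1-e^{-s_t})/s_t\le k(1-e^{-1/k})<1$, so the same bound holds for small $\alpha$. Hence $s_t\to0$, and (5) completes the proof. ∎

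### 3.2 Structured Noise Moves the Threshold

**Theorem 7.** For $q=2$ and every $a>1$, there is a hidden structure giving network degree $d<a^2$ under which no algorithm uncovers the layer, regardless of running time.

**Proof.** Let $H$ be the union of $G(n,(d_0-a)/n)$ and a random collection of stars. Each choice of a center and $k$ leaves is included independently with probability $\alpha/\binom{n-1}k$. The network has degree
$$d=d_0+2k\alpha=a^2-k\alpha.$$

Appendix A deduces from Lemma 6 that $\mathbb E\big|\mathbb E(x_ux_v\mid G)\big|\to0$ for $u\ne v$. Every set $U$ computed from $G$ therefore satisfies $\mathbb E(\sum_{v\in U}x_v)^2=o(n^2)$. Markov's inequality and a union bound rule out every bounded list. ∎

With the equivalent random noise, the same layer is efficiently detectable.

## 4 Theoretical Analysis on Arbitrary Hidden Structure

Until Theorem 15, assume that the weights are admissible. Constants $C$ may depend on $q,a,\Delta,\eta,\mu_0,\rho,\Lambda$, and on a norm bound $K$ when one is present. Subscripts indicate further dependence. Constants do not depend on $n$, $\ell$ or $g$ unless stated. The parameter $g$ is always chosen last and sufficiently large.

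### 4.1 The Layer Gives an Approximate Fixed Point

Fix a community $\mathcal C$. Let $\Pi_A$ and $\Pi_H$ be the coordinate projections on $A$-arcs and $H$-arcs. Put
$$x=1_{\mathcal C}-1/q,\qquad m^*=T^\ell Jx,\qquad y^*=Sm^*,\qquad \psi=S\Pi_Am^*.$$
Let $V_j$ be the set of low vertices of $A$-degree $j$.

**Lemma 8.** There are constants $C_1,c_0>0$ such that, for fixed $\ell,R$ and large $g$, whp:

(a) $\sum_em^*(e)^4\le C_1n$ and $\|(I-T)m^*\|^2\le C_1\rho^\ell n$;

(b) $\sum_{uv\in F\cap A}y_u^*y_v^*\ge c_0n$;

(c) $\|(\Pi_HT)^R\Pi_Hm^*\|^2\le C_1\rho^Rn$;

(d) $\sum_{v\in V_j}\psi_v=o(n)$ for each $j$.

**Proof.** By Lemma 4 it suffices to compute expectations in $\mathcal G$. Given the unlabelled marked graph, the value of $T^jJx$ on an $H$-arc is a linear combination of centered labels. These labels are independent of those outside the branch behind that arc.

Let $p=\Pr(N+1\le\Delta)$. For a training $A$-edge $vz$ with $z$ low, we claim that
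$$\mathbb E\big[1_{\{v\text{ low}\}}(T^jJx)(v\to z)\mid\text{the side of }z\big]=p\,x_z. \tag{6}$$
This is immediate for $j=0$. In the inductive step, the $H$-arcs into $v$ contribute mean zero. The other $A$-edges at $v$ multiply the mean by
$$\frac{1-\eta}{\mu}\mathbb E\,[N_Aw(N+1)]=\frac{(1-\eta)a}{\mu}\mathbb E\,w(N+2)=1.$$

(a) Let $\zeta=(T-I)Jx$, which is bounded. For $k\ge1$ write
$$T^k\zeta(e)=\sum_fT^{k-1}(e,f)\,(T\zeta)(f).$$
Call an $A$-edge *terminal* if it meets the tail of one of these arcs $f$ and is not the edge of $f$. Condition on the labels of those tails, and on the unlabelled marked graph with everything beyond the terminal edges removed.

The coefficients are now fixed, and the variables $(T\zeta)(f)$ are independent and bounded. They are centered, by the observation about $H$-arcs and by (6) with $j=0,1$. Their weighted sum thus has fourth moment at most $C(\sum_fT^{k-1}(e,f)^2)^2$. By (3),
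$$\mathbb E\|T^k\zeta\|_4^4\le C\rho^{2k}n.$$
Now use $m^*=Jx+\sum_{k<\ell}T^k\zeta$ with Minkowski's inequality, and $(I-T)m^*=-T^\ell\zeta$ with Cauchy–Schwarz.

(b) The two sides of a test $A$-edge $uv$ are independent given their common label. By (6), each of $y_u^*,y_v^*$ has conditional mean
$$x_u\,p(1-\eta)a\Pr(N+2\le\Delta).$$
Since $w\le1$, the coefficient of $x_u$ is at least $\mu_0^2/a$. The expected sum is therefore at least $\eta\mu_0^4(q-1)n/(2aq^2)-o(n)$.

(c) Given the unlabelled marked graph, the values of $m^*$ on distinct $H$-arcs at depth $R$ behind an arc are orthogonal. So the expected squared norm is at most
$$\mathbb E\sum_f m^*(f)^2\sum_eT^R(e,f)^2+o(n).$$
Apply Cauchy–Schwarz, (a), and the column form of (3).

(d) Given the unlabelled marked graph, each $\psi_v$ is centered. ∎

### 4.2 Edges of the Layer Cannot Be Predicted

We now allow $m$ to take values in $\mathbb R^r$, with matrices acting on each coordinate separately. Write $\|m\|^2=\sum_e\|m(e)\|^2$.

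**Lemma 9.** For any matrix $Q$ and $\alpha>0$, the set $\{Qm:\|m\|^2\le Kn\}$ has an $\alpha\sqrt n$-net of size at most $\exp(Cr\|Q\|_F^2/\alpha^2)$.

**Proof.** Sudakov's inequality (Vershynin, 2018, Section 7.4) states that the size $\mathcal N$ of a smallest $t$-net of a bounded set $E$ satisfies
$$t\sqrt{\log\mathcal N}\le C\,\mathbb E\sup_{y\in E}\langle \xi,y\rangle,$$
where $\xi$ is standard Gaussian. Here the expectation is at most $\sqrt{Knr}\,\|Q\|_F$. ∎

**Lemma 10.** Given $K$ and $\tau>0$, there is $\delta_0>0$ with the following property. For every $r$ there is $\varepsilon_0>0$ such that, for large $g$, whp every $m$ with
$$\|m\|^2\le Kn,\qquad\|(I-T)m\|^2\le\varepsilon_0n,\qquad\sum_{e,f}\langle m(e),m(f)\rangle^2\le\delta_0n^2$$
satisfies, with $y=Sm$,
$$\sum_{uv\in F\cap A}\min(1,|\langle y_u,y_v\rangle|)\le C\tau n.$$

**Proof.** Condition on the labels, the marks of $H$, and the training edges of $A$. The test edges of $A$ are then independent, each with probability at most $qa/n$. The pair $(T,S)$ is determined by the degrees capped at $\Delta+1$, so it has at most $(\Delta+2)^n$ possible values.

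Put $\alpha=\sqrt{\delta_0}$. For each possibility with $\|T^k\|_F^2\le C\rho^kn$, take the net of Lemma 9 for $Q=T^k$. Choose $k$ so large that each net has at most $e^n$ points. For small $\varepsilon_0$ we have $\|m-T^km\|\le\alpha\sqrt n$, so $m$ is within $2\alpha\sqrt n$ of a net point $m'$. Then $y'=Sm'$ satisfies
$$\sum_{u,v}\langle y'_u,y'_v\rangle^2\le C\delta_0n^2,\qquad \sum_{uv\in F}|\langle y_u,y_v\rangle-\langle y'_u,y'_v\rangle|\le C\alpha n.$$

Fix a net point satisfying the first inequality. At most $C\delta_0n^2/\tau^2$ pairs have $|\langle y'_u,y'_v\rangle|>\tau$. The probability that at least $\tau n$ of these are test edges of $A$ is at most $(C\delta_0/\tau^3)^{\tau n}$.

Choose $\delta_0\le\tau^2$ so that this is below $(e^2(\Delta+2))^{-n}$. This choice does not involve $r$. A union bound completes the proof. ∎

### 4.3 Hidden Edges Cannot Cancel the Layer

We next show that, in every approximate fixed point, the messages arriving at a vertex through $A$ are nearly independent of its surroundings in $H$.

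**Definition 11 (Probe).** Orient each edge of $F\cap H$ by a fixed rule. A probe $P$ consists of such an edge $(u,v)$ and a path $u=z_0,z_1,\dots,z_i=z$ of training $H$-edges of $\Gamma$, where $0\le i\le R$. Put $c_j=\prod_{h=1}^j(w(\deg z_h)/\mu)$ and $c_P=c_i$. Define
$$t_z(m)=(S\Pi_Am)(z),\qquad s_P(m)=\sum_{j=0}^ic_j\sum_f m(f).$$
The inner sum runs over arcs into $z_j$ whose edges are not on the path, excluding the $A$-arcs into $z$.

Expanding along the path gives
$$(Sm)(u)=s_P(m)+c_Pt_z(m)+\sum_{j=1}^ic_{j-1}\,((I-T)m)(z_j\to z_{j-1}). \tag{7}$$
Each vertex belongs to at most $C_R$ probes. The probes and their coefficients are determined by the marks of $H$ and the $A$-degrees.

Let $V(z)$ be the class $V_j$ containing $z$. For a bounded Lipschitz function $\Theta$, put
$$\Theta_P(m,z')=\Theta\big(c_P,\,s_P(m),\,(Sm)(v),\,t_{z'}(m)\big),$$
$$D(m)=\sum_P\Big[\Theta_P(m,z)-\operatorname*{avg}_{z'\in V(z)}\Theta_P(m,z')\Big].$$

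**Lemma 12 (Independence).** Given $R,r,K,\Theta$ and $\varepsilon>0$, there is $\varepsilon_0>0$ such that the following holds for large $g$. With high probability, $|D(m)|\le\varepsilon n$ simultaneously for all $m$ with
$$\sum_e\|m(e)\|^4\le Kn,\qquad\|(I-T)m\|^2\le\varepsilon_0n.$$

**Proof.** In this proof $C$ may also depend on $R,r,\Theta$. We choose a small $\beta$, then a large $k$, then a small $\varepsilon_0$. We require $(1-\beta)^{-2}\rho\le\sqrt\rho$.

Let $W$ contain each low vertex independently with probability $\beta$. Obtain $T_W$ from $T$ by multiplying row $e$ by $1_{\{\mathrm{tail}(e)\notin W\}}/(1-\beta)$. Define $D_W$ like $D$, with two changes. We sum only over probes whose unique vertex in $W$ is $z$, and we average over $W\cap V(z)$.

*Step 1: $D_W$ is small on the image of $T_W^k$.*

Generate the marked graph $A$ on an auxiliary vertex set, and transport it to the actual vertices by a uniform bijection. Name its arcs by their auxiliary endpoints. Condition on the auxiliary graph, the marks of $H$, all actual $A$-degrees, the set $W$, and the preimages of all vertices outside $W$. What remains is an independent uniform matching, for each $j$, between $W\cap V_j$ and the unused auxiliary vertices of degree $j$.

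The conditioning determines the set of arcs, because all vertices of $W$ are low. It determines $T_W$, because no nonzero entry of $T_W$ passes through $W$.

Fix a function $m'$ on the arcs. For each probe counted in $D_W$, the values $s_P(m')$ and $(Sm')(v)$ are determined, while $t_z(m')$ depends only on the partner of $z$. Hence $D_W(m')$ has conditional mean zero, and a transposition changes it by at most $C$. Exposing the matchings one vertex at a time, Azuma's inequality gives
$$\Pr\big(|D_W(m')|>\varepsilon\beta n/4\big)\le2e^{-\varepsilon^2\beta^2n/C}.$$

The function $D_W$ is $C\sqrt n$-Lipschitz in $m'$. Also, whp,
$$\|T_W^k\|_F^2\le(1-\beta)^{-2k}\|T^k\|_F^2\le C\rho^{k/2}n.$$
Apply Lemma 9 with $\alpha$ a small multiple of $\varepsilon\beta$. For large $k$, a union bound over the net shows that whp
$$|D_W(T_W^km)|\le\varepsilon\beta n/2\quad\text{whenever }\sum_e\|m(e)\|^4\le Kn. \tag{8}$$
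Consequently, whp the marked pair $(A,H)$ is such that (8) has probability at least $1/2$ over $W$. Fix such a pair, which we may assume also satisfies (3) for all powers up to $k$ and has only $o(n)$ vertices near short cycles. Fix any $m$ as in the statement. From now on only $W$ is random.

*Step 2: blocking $W$ barely changes $m$.*

Put $m_W=T_W^km$. Consider arcs whose backward neighborhoods of depth $k+1$ are trees. On these, $\mathbb E\,T_W^jm=T^jm$ for $j\le k$. By independence of the branches, the variances $v_j(e)=\mathbb E\|T_W^jm(e)-T^jm(e)\|^2$ satisfy
$$v_j(e)=\frac1{1-\beta}\sum_fT(e,f)^2v_{j-1}(f)+\frac\beta{1-\beta}\|T^jm(e)\|^2.$$
Unrolling the recursion and summing over these arcs,
$$\sum_ev_k(e)\le\sum_{i<k}\frac{\beta}{(1-\beta)^{i+1}}\sum_f\|T^{k-i}m(f)\|^2\sum_eT^i(e,f)^2.$$

We have $\|T^jm-m\|^2\le C_k\varepsilon_0n$ for $j\le k$. Moreover, Cauchy–Schwarz and the column form of (3) give
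$$\sum_f\|m(f)\|^2\sum_eT^i(e,f)^2\le C\rho^in.$$
The remaining $o(n)$ arcs contribute $o(n)$ to $\|m_W-m\|^2$, by the fourth-moment bound. For small $\varepsilon_0$ it follows that
$$\mathbb E\|m_W-m\|^2\le(C\beta+C_k\varepsilon_0+o(1))n\le C\beta n. \tag{9}$$

*Step 3: comparison with $D(m)$.*

Say that an arc is *read at $z$* if it is an $A$-arc into $z$, or if it occurs in $s_P$ or $(Sm)(v)$ for a probe ending at $z$. Each arc is read at boundedly many vertices. Since $\Theta$ is bounded and Lipschitz,
$$|D_W(m_W)-D_W(m)|\le C\sum_{z\in W}\ \sum_{f\text{ read at }z}\min(1,\|m_W(f)-m(f)\|).$$
This also covers the averaged terms, since at most $C|W\cap V_j|$ probes average over $W\cap V_j$.

For all but $o(n)$ vertices $z$, the ball of radius $k+R+3$ in $\Gamma$ is a tree. The backward branch of an arc $f$ read at $z$ then avoids $z$. So $m_W(f)$ is independent of the event $z\in W$. By (9) and Cauchy–Schwarz,
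$$\mathbb E|D_W(m_W)-D_W(m)|\le C\beta^{3/2}n+o(n).$$

Finally, $m$ is fixed, so ordinary sampling gives
$$\mathbb E|D_W(m)-\beta D(m)|\le C\beta^2n+o(n).$$
Indeed, probes meeting $W$ twice cost $C\beta^2n$, and classes of size below $\sqrt n$ cost $O(\sqrt n)$. In every other class, the sampled averages approximate the full averages in mean. The remaining sum has independent bounded terms indexed by $z$.

By Markov's inequality, some $W$ satisfies both (8) and
$$|D_W(m_W)-\beta D(m)|\le C\beta^{3/2}n+o(n).$$
Hence $|D(m)|\le(\varepsilon/2+C\sqrt\beta+o(1))n$, which suffices for small $\beta$. ∎

**Lemma 13.** Given $K$ and $M\ge1$, there is $\delta>0$ such that the following holds for large $\ell$ and then large $g$. With high probability, every $X\succeq0$ with
$$\sum_eX_{ee}^2\le Kn,\qquad\operatorname{tr}\big((I-T)X(I-T)^\top\big)\le K\rho^\ell n,\qquad\|X\|_F^2\le\delta n^2$$
satisfies
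$$\sum_{uv\in F}\varphi(MY_{uv})\,y_u^*y_v^*\ge c_0n/3.$$

**Proof.** We choose constants in the order $R,B,\tau,\delta,\ell,g$.

*Reduction to bounded dimension.* Let $r=\lceil1/\delta\rceil$. Draw $m$ with $r$ independent $\mathcal N(0,X/r)$ columns, and put $y=Sm$. Gaussian moment formulas give $\mathbb E\|m(e)\|^4\le3X_{ee}^2$ and
$$\mathbb E\langle m(e),m(f)\rangle^2\le X_{ef}^2+\frac{2X_{ee}X_{ff}}r,\qquad \mathbb E(\langle y_u,y_v\rangle-Y_{uv})^2\le\frac{2Y_{uu}Y_{vv}}r.$$
By Markov's inequality, some realization satisfies
$$\begin{aligned}
&\sum_e\|m(e)\|^4\le Cn,&&\|(I-T)m\|^2\le C\rho^\ell n,\\
&\sum_{e,f}\langle m(e),m(f)\rangle^2\le C\delta n^2,&&\sum_{uv\in F}(\langle y_u,y_v\rangle-Y_{uv})^2\le C\delta n.
\end{aligned}\tag{10}$$
By Lemma 8(a), $\sum_{uv\in F}(y_u^*y_v^*)^2\le Cn$. We may therefore replace $Y_{uv}$ by $\langle y_u,y_v\rangle$ at a cost of $CM\sqrt\delta\,n$.

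*Edges of $A$.* We have $|\varphi(t)-1/2|\le\min(1,|t|)$. By Lemmas 8(b) and 10 and Cauchy–Schwarz, these edges contribute at least $(c_0/2-C\sqrt{M\tau})n$.

*Edges of $H$.* Iterating $\Pi_Hm^*=\Pi_HTm^*+\Pi_H(I-T)m^*$ gives
$$m^*=\sum_{i=0}^R(\Pi_HT)^i\Pi_Am^*+(\Pi_HT)^R\Pi_Hm^*+\sum_{i<R}(\Pi_HT)^i\Pi_H(I-T)m^*.$$
Apply $S$ and substitute for $y_u^*$. By Lemma 8(a) and (c), the contribution of $F\cap H$ equals
$$\sum_Pc_P\,\varphi(M\langle y_u,y_v\rangle)\,\psi_zy_v^*$$
up to an error $(C\rho^{R/2}+C_R\rho^{\ell/2})n$.

Write $s_P=s_P(m)$ and $t_z=t_z(m)$. By (7), replacing $y_u$ with $s_P+c_Pt_z$ changes the values of $\varphi$ by at most $C_RM\rho^{\ell/2}n$ in total. As these values lie in $[0,1]$, Cauchy–Schwarz bounds the cost by $C_R\sqrt M\rho^{\ell/4}n$.

Let $[\,\cdot\,]$ denote radial projection onto the ball of radius $B$. Apply it to $s_P,t_z,y_v,\psi_z$ and $y_v^*$. At most $C_Rn/B^2$ probes are affected, so Cauchy–Schwarz bounds the cost by $C_Rn/B$.

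The summand is now a bounded Lipschitz function of the kind in Lemma 12, for the $\mathbb R^{r+1}$-valued function $(m,m^*)$. For large $\ell$, that lemma shows that the sum is within $\tau n$ of
$$\sum_Pc_P[y_v^*]\operatorname*{avg}_{z'\in V(z)}\varphi\big(M\langle[s_P]+c_P[t_{z'}],[y_v]\rangle\big)\,[\psi_{z'}]. \tag{11}$$

By (10), $\sum_{z',v}\langle t_{z'},y_v\rangle^2\le C\delta n^2$. For each nonempty class, therefore,
$$\sum_{P:z\in V_j}\operatorname*{avg}_{z'\in V_j}\min(1,\langle t_{z'},y_v\rangle^2)\le C_R\min\Big(|V_j|,\frac{\delta n^2}{|V_j|}\Big)\le C_R\sqrt\delta\,n.$$
Thus we may delete $c_P[t_{z'}]$ from (11) at a cost of $C_RMB^2\delta^{1/4}n$.

Only $[\psi_{z'}]$ now depends on $z'$. By Lemma 8(a) and (d), the remaining sum has absolute value at most
$$C_RB\sum_j\Big|\sum_{z'\in V_j}[\psi_{z'}]\Big|\le C_Rn/B^2+o(n).$$
Choosing the constants in the stated order makes all the errors total less than $c_0n/6$. ∎

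### 4.4 Uncovering the Layer

**Theorem 14.** If the weights are admissible, the algorithm uncovers the layer in polynomial time. Its parameters and the constant $\varepsilon$ depend only on $q,a,\Delta,\eta,\mu_0,\rho,\Lambda$.

**Proof.** Take $C_0=2C_1$ and $M=\max(1,8\Delta/c_0)$. Take $\delta,\ell,g$ from Lemma 13 with $K=2C_0$. By Lemma 8(a), $X^*=m^*m^{*\top}$ is feasible whp.

Let $X$ minimize (2). The zero matrix has objective at most $\Delta n$, so $\|X\|_F^2\le\delta n^2$ and Lemma 13 applies. The derivative of (2) in the direction $X^*-X$ is nonnegative. Since $t\varphi(t)\le1$ for every real $t$,
$$\frac{2\Delta}{\delta n}\langle X,X^*-X\rangle\ge M\sum_{uv\in F}\varphi(MY_{uv})(y_u^*y_v^*-Y_{uv})\ge\frac{Mc_0n}4-\Delta n\ge\Delta n.$$
It follows that $x^\top Zx=\langle X,X^*\rangle\ge\delta n^2/2$.

The feasible set is convex, polynomially bounded and efficiently separable. It contains a ball of inverse-polynomial radius around a small multiple of $I$. The ellipsoid method therefore finds a solution within additive error $1$ in polynomial time. By strong convexity this solution is within $O(\sqrt n)$ of $X$ in Frobenius norm, so it still gives $x^\top Zx\ge\delta n^2/3$.

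Since $\|Z\|_F\le C_\ell n$, only boundedly many eigenvalues reach $\delta n/6$. The others contribute at most $\delta n^2/6$ to $x^\top Zx$. Hence, for a small constant $\kappa$, one selected eigenvector has inner product at least $4\kappa n$ with $x$ in absolute value.

Truncation and rounding each lose at most $\kappa n$. The rounded vector takes boundedly many bounded values, so some level set $U$ has $|\sum_{v\in U}x_v|=\Omega(n)$. As $\sum_vx_v=o(n)$, either $U$ or its complement meets Definition 3. The algorithm does not depend on $\mathcal C$, so this holds for all $q$ communities. ∎

**Theorem 15.** Let $q\ge2$ and $a^2>d+1$. There is a polynomial-time algorithm, depending only on $q,a,d$, that uncovers the layer under every hidden structure of network degree at most $d$. The constant $\varepsilon$ also depends only on $q,a,d$.

**Proof.** Take $w(j)=(j-1)^{-1/2}$ for $2\le j\le\Delta$, and $w(j)=0$ otherwise. By Jensen's inequality,
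$$\mu\ge(1-\eta)a\big(\mathbb E(N+1)^{-1/2}-\Delta^{-1/2}\big)\ge(1-\eta)a\big((d+1)^{-1/2}-\Delta^{-1/2}\big)-o(1).$$
For small $\eta$ and large $\Delta$, this exceeds a constant $\mu_0>1$.

The squared entries in each row of $T$ sum to at most $\mu_0^{-2}$. When $g\ge2k+2$, each entry of $T^k$ comes from at most one walk. Thus $\sum_fT^k(e,f)^2\le\mu_0^{-2k}$, and (3) holds with $\rho=\mu_0^{-2}$ and $\Lambda=\Delta$.

Theorem 14 now applies to every deterministic sequence $H$, with the same constants. For random $H$, condition on it. ∎

## 5 Theoretical Analysis on Multi-layer Stochastic Block Model

We now remove the additive term in the model of Xin et al. (2021).

**Definition 16 (Multi-layer Stochastic Block Model).** The network is a union of $L$ independent layers. Layer $l$ partitions the vertices uniformly into $n_l$ communities of size $s_l=n/n_l$, and joins pairs within a community independently with probability $p_l$. Its degree is $a_l=(s_l-1)p_l$. Random noise is a layer with $n_l=1$.

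**Theorem 17.** Suppose $\sum_la_l\le d+o(1)$. Any layer with a fixed number $q\ge2$ of communities, edge probability $qa/n$, and $a^2>d$ can be uncovered in polynomial time. The number of other layers and their parameters may depend arbitrarily on $n$ and need not be known.

**Proof.** By Section 2.3, we may give the target layer independent labels. Let $H$ be the union of the other layers. Note that $d\ge a>1$.

Take $w=1$ on $\{0,\dots,\Delta\}$. With high probability $H$ has at most $dn$ edges, and then $\mathbb EN\le3d$. For small $\eta$ and large $\Delta$, Markov's inequality gives
$$\mu\ge\mu_0:=(1-\eta)a\Big(1-\frac{3d}{\Delta-1}\Big)>\sqrt d.$$

Fix a forest with $j$ edges. Place its vertices in layer $l$ one at a time, parents before children. A child lands in its parent's community with probability at most $(s_l-1)/(n-2j)$. Summing over assignments of edges to layers,
$$\Pr(\text{the forest lies in }G)\le\big((d+o(1))/n\big)^j. \tag{12}$$

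Let $Q$ count ordered pairs of non-backtracking walks in $\Gamma$ with $k+1$ arcs and the same last arc. When $g\ge2k+2$, the sum in (3) equals $\mu^{-4k}Q$. A pair sharing exactly its last $i+1$ arcs forms a tree with $2k+1-i$ edges. Hence (12) gives
$$\mathbb EQ\le(1+o(1))\Lambda_0d^{2k}n,\qquad\Lambda_0=d^2/(d-1).$$

For fixed $b$, the power $Q^b$ counts $b$-tuples of these trees. Vertex-disjoint tuples are forests, so (12) applies to them. There are only $O(n^{b-1})$ other tuples, because $\Gamma$ has bounded degree. Thus
$$\mathbb EQ^b\le(1+o(1))(\Lambda_0d^{2k}n)^b.$$
By Jensen's and Markov's inequalities,
$$\Pr\big(\mathbb E[Q\mid H]>2\Lambda_0d^{2k}n\big)\le2^{-b}+o(1).$$
Since $b$ is arbitrary, this probability tends to zero.

A diagonal choice over $k$ and $g$ gives a set of graphs $H$ of probability $1-o(1)$ on which the weights are admissible, with $\rho=d/\mu_0^2$ and $\Lambda=2\Lambda_0$. Theorem 14 completes the proof. ∎

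The target need not be the dominant layer. For two communities, $a^2>d$ is also necessary under equivalent random noise (Mossel et al., 2015). So whenever such a layer is detectable under random noise, it is efficiently detectable under any collection of layers with the same total degree.

## 6 Conclusion

Independent hidden structure can obstruct community detection, but it moves the threshold very little. A two-community layer of degree $a$ tolerates random noise up to total degree $a^2$. It tolerates other block model layers at least as well. It tolerates every hidden structure below total degree $a^2-1$, while some hidden structures defeat it before $a^2$. The positive results hold for every fixed number of communities and come from one convex program.

Our guarantee is weak recovery with a bounded list, and the constants are far from practical. It does not concern HICODE with a particular base algorithm. The exact worst-case threshold, the best attainable accuracy, and target layers with growing numbers of communities are left open.

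## Appendix A.

**Proof of the remaining step in Theorem 7.** We adapt the tree comparison of Mossel et al. (2015). Let $G_0$ be the union of $A$ and the Erdős–Rényi part of $H$. Given the labels, its edges are independent with probabilities
$$p_{uv}=\frac{d_0}n(1+\lambda x_ux_v)+O(n^{-2}).$$

Fix distinct vertices $o,o'$. Call a vertex other than $o$ a *decoy* if it is the center of a star and belongs to no other star and no edge of $G_0$. Let $G'$ consist of $G_0$ and the stars centered at decoys. Reveal $G'$ and the list of all remaining stars, and flag the vertices in listed stars. These data determine $G$.

In the limit, a vertex is the center of Poisson$(\alpha)$ stars and a leaf of Poisson$(k\alpha)$ stars. The center of each of the latter is a decoy with probability $e^{-d_0-(k+1)\alpha}$. By Poisson thinning, the depth-$t$ neighborhood of $o$ in $G'$, with labels, types and flags, converges in total variation to the tree of Section 3.1.

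Give each vertex a *spin* consisting of its label and type. Given the revealed data, the possible decoy sets are exactly the independent sets of unflagged vertices of degree $k$ in $G'$ that exclude $o$. Put $\alpha'=\alpha/\binom{n-1}k$. The posterior weight of a spin configuration is proportional to
$$\Big(\frac{\alpha'}{1-\alpha'}\Big)^{\#\text{decoys}}\prod_{\substack{uv\in G'\\u,v\text{ not decoys}}}\frac{p_{uv}}{1-p_{uv}}\ \prod_{u<v}(1-p_{uv}).$$
The last product is a constant times $\exp(-c_n(\sum_vx_v)^2/n)$, with $c_n$ bounded.

Now also reveal all spins at distance at least $t$ from $o$. With high probability the ball is a tree with at most $\log n$ vertices, it excludes $o'$, and the revealed labels sum to $O(n^{2/3})$. The last product then varies by a factor $1+o(1)$ over the unrevealed spins.

After normalization, the other factors converge to a weight $\alpha k!/d_0^k$ for each interior decoy and $1+\lambda x_ux_v$ for each edge without a decoy endpoint. So, up to $o(1)$, the conditional law of $x_o$ is a fixed function of the shape, flags and boundary spins of the ball. By the convergence in total variation, this function is the tree posterior.

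Since $x_{o'}$ has been revealed, Jensen's inequality gives
$$\limsup_{n\to\infty}\mathbb E\big[\mathbb E(x_ox_{o'}\mid G)^2\big]\le\int\theta^2dP_t.$$
The right side tends to zero as $t\to\infty$, by Lemma 6. ∎
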